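# Compressed Tomography with Local Bases: Stable Recovery from Polylogarithmically Many Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Pauli observable on $n$ qubits is usually measured by reading out each qubit and keeping only a parity. Tomography of rank-$r$ states from such parities needs order $rd$ settings, where $d=2^n$. We show that exponentially fewer settings suffice for small $r$ if all outcomes are kept and the single-qubit axes may be tilted.

We give a random, nonadaptive choice of at most $3n^2r^2$ local bases that, with high probability, recovers any given state of rank at most $r$. The state must be fixed before the bases are drawn, but it is otherwise arbitrary. For each $\gamma>0$, trace-norm error $\varepsilon$ is reached with $d^{\alpha+\gamma}\,\mathrm{poly}(r/\varepsilon)$ copies. Here $\alpha=\log_2(\mathrm e^2/2)<1.886$, and the degree of the polynomial depends on $\gamma$. The estimate is found by a convex program, or by a direct algorithm using $O(r^3d)$ operations. For full-rank states, the bound on the squared error acquires a term equal to the spectral tail times $d^{0.443+\gamma}\,\mathrm{poly}(r/\varepsilon)$.

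With exact probabilities, $O(nr^{\log_23}\log 2r)$ random local bases almost surely determine a given rank-$r$ state among all states, and the exponent $\log_23$ is optimal. We also show that exponential amplification of data errors is unavoidable with subexponentially many nonadaptive local bases, and we extend the method to channels of small Kraus rank.

## I. Introduction

Tomography of a many-qubit device is limited by the number of measurement settings, the number of copies of the state, and the classical computation. Compressed tomography reduces the first cost when the state has small rank $r$. In dimension $d=2^n$, about $rd\,\mathrm{polylog}\,d$ Pauli expectation values determine the state [1, 2]. Flammia, Gross, Liu and Eisert [3] showed that this saving is essentially free. Their estimators use $O(r^2d^2\log d)$ copies at constant accuracy, which is nearly optimal for two-outcome Pauli measurements.

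The number of settings is still exponential in $n$, because each setting supplies one number. A typical experiment supplies far more. It measures a *local basis*, meaning a tensor product of single-qubit bases, and so samples a distribution on $d$ outcomes. Parameter counting no longer forces the number of settings to grow with $d$. The authors of Ref. [3] posed the analysis of local bases as a major open problem, and they expected their main tool, the restricted isometry property, to fail there.

The GHZ state illustrates the difficulty. Its relative phase is invisible unless every qubit is measured away from the axis of the state. When these axes are unknown, a given Pauli basis sees the phase with probability only $(2/3)^n$. Randomly tilted axes always see it, but through an exponentially small signal. A reconstruction that passes through $n$ stages, and amplifies errors by such a factor in each, would be useless.

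We give a scheme in which the amplification is paid only once. Our results are as follows.

*Stable recovery.* At most $3n^2r^2$ local bases, drawn at random before the experiment, recover any given rank-$r$ state (Theorems 2 and 6). No assumption is made on its eigenvalues, amplitudes or entanglement. For constant rank and accuracy, the resources compare as follows.

| Measurements | Settings | Copies |
|---|---|---|
| Two-outcome Paulis [3] | $\tilde O(d)$ | $\tilde\Theta(d^2)$ |
| All Pauli bases [4] | $3^n\approx d^{1.585}$ | $\tilde O(3^n)$ |
| Pauli bases, pure states only [5] | $\tilde O(d)$ | $\tilde O(d)$ |
| Local bases, this work | $O(\log^2d)$ | $O(d^{1.886})$ |

Thus the number of settings falls exponentially, while the number of copies stays below the lower bound for two-outcome Pauli measurements.

*Exact data.* If the probabilities are known exactly, $O(nr^{\log_23}\log 2r)$ local bases suffice (Theorem 7). At least $r^{\log_23}/3$ are necessary (Theorem 9). This determines the setting complexity for a fixed state up to a factor $O(\log^2d)$. In particular, it is not linear in the rank.

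*Process tomography.* A given channel of Kraus rank $r$ is recovered from at most $12n^2r^2$ pairs of a local input basis and a local output basis, with no ancilla.

These results have limitations. As in Ref. [1], and unlike Ref. [3], the guarantee holds for each state with high probability, rather than for all states at once. Our copy bound is larger than those of Refs. [4, 5], and its polynomial dependence on $r$ has a large degree. The spectral tail of a full-rank state enters with a factor that is a power of $d$.

### A. Related Work

With entangled measurements, $\tilde O(r)$ bases are known to suffice [6, 7, 8]. Small numbers of local bases have worked well in simulations and experiments [9, 10]. The observation that positivity can replace trace minimization is due to Kalev, Kosut and Deutsch [9]. We know of no earlier guarantee for arbitrary states of rank two with subexponentially many local settings.

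For pure states, the closest work is by Pereira, Zambrano and Delgado [11] and by Verdeil and Deville [12]. They reconstruct generic pure states from $O(n)$ local bases by fixing relative phases along a binary tree. Grewal *et al.* [5] use such a tree to reach nearly optimal copy complexity for all pure states, with exponentially many settings. We borrow the tree. For mixed states its phases become $r\times r$ unitaries, which we find from small sketches, in the spirit of tensor-train cross approximation [13].

Extracting a many-qubit matrix element from a one-parameter family of local settings is familiar from fidelity estimation [14] and permutationally invariant tomography [15]. Our main analytic tool, Lemma 3, combines the Karcher mean [16] with Tropp's matrix bounded-differences inequality [17]. The proof for exact data adapts the degeneration argument behind generic initial ideals.

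### B. Notation and Outline

We write $\|\cdot\|_{\rm tr}$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and operator norms. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell_1$ norm. We assume $n\ge2$ and $1\le r\le d$. A state splits as $\rho=\rho_r+\rho_c$, where $\rho_r$ retains the $r$ largest eigenvalues.

We use two standard facts about matrices $F,G$ of the same shape:

$$
\min_{W\text{ unitary}}\|G-FW\|_F^2\le\|GG^\dagger-FF^\dagger\|_{\rm tr},\tag{1}
$$

$$
\|GG^\dagger-FF^\dagger\|_{\rm tr}\le(\|F\|_F+\|G\|_F)\,\|G-F\|_F .\tag{2}
$$

The first combines Uhlmann's theorem with the Powers–Størmer inequality [18]. The second follows from Hölder's inequality.

Section II gives the scheme and its analysis. Section III treats exact data, Section IV lower bounds, and Section V channels. Section VI lists open questions.

## II. Theory

Fix $\gamma\in(0,1]$ and put $\beta=\gamma/100$. In this section $C$ denotes a sufficiently large constant that depends only on $\gamma$ and may change between occurrences.

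### A. Random Local Bases

For each qubit $q$, draw a Haar-random unitary $U_q$. For $\xi\in\mathbb C$, define the unnormalized vector

$$
|\xi\rangle_q=U_q(|0\rangle+\xi|1\rangle).
$$

For $a=1,\dots,r$, draw $\xi_{a,q}$ uniformly from the circle of radius $\beta^2$. All choices are independent. Let $|v_{a,q}\rangle$ be the normalization of $|\xi_{a,q}\rangle_q$. We call the product vectors $\bigotimes_{q\le j}|v_{a,q}\rangle$ *probes*.

We join probes $a$ and $b$ by the complex line

$$
\xi^{ab}_q(\tau)=\frac{\xi_{a,q}+\xi_{b,q}}2+\frac{\tau}{2\mathrm i\beta}(\xi_{b,q}-\xi_{a,q}).
$$

It passes through probe $a$ at $\tau=-\mathrm i\beta$ and through probe $b$ at $\tau=\mathrm i\beta$.

A setting is specified by a *depth* $j\in\{0,\dots,n-1\}$, a pair $a\le b$, a Pauli matrix $P\in\{X,Y,Z\}$, and one of the $2j+1$ zeros $\tau$ of the Chebyshev polynomial $\mathsf T_{2j+1}$. It measures:

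- each qubit $q\le j$ in the basis containing the direction $|\xi_q^{ab}(\tau)\rangle_q$;
- qubit $j+1$ in the eigenbasis of $P$;
- all remaining qubits in the computational basis.

The number of settings is

$$
m=\tfrac32n^2r(r+1)\le3n^2r^2 .
$$

An outcome $|w\rangle$ is *retained* if each of the first $j$ qubits is found in its designated direction. A setting of depth $j$ has $2^{n-j}$ retained outcomes. The designated directions in one setting are independent and Haar distributed. For any fixed state, the total probability of the retained outcomes therefore has mean $2^{-j}$.

The sampling operator $\mathcal A$ maps a Hermitian matrix $H$ to the list of numbers $\mathrm e^{j}\langle w|H|w\rangle$, over all settings and their retained outcomes. Given $t$ copies, we use each setting $s=t/m$ times. The observed frequencies, with the same weights $\mathrm e^j$, form the data vector

$$
y=\mathcal A(\rho)+z .
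$$

### B. Reconstructing the Density Matrix

The first estimator is a convex program with no tuning parameter:

$$
\hat\rho_{\rm fit}\in\arg\min\{\|\mathcal A(\sigma)-y\|_1:\ \sigma\succeq0,\ \operatorname{Tr}\sigma=1\}.
$$

The second works on a binary tree. A *node of level* $j$ is a string $\nu\in\{0,1\}^{n-j}$, which labels a basis vector of qubits $j+1,\dots,n$. Level $0$ consists of the leaves, and level $n$ is the root. A node of level $j\ge1$ is *internal* and has children $0\nu$ and $1\nu$. For a matrix $F$ with $d$ rows, write $F_\nu=(I\otimes\langle\nu|)F$.

Let $S_j$ be the $r\times2^j$ matrix with rows $\bigotimes_{q\le j}\langle v_{a,q}|$. In particular, $S_0$ is a column of ones. For an internal node $\nu$ of level $j$ and for $c\in\{0,1\}$, put

$$
A_\nu=S_{j-1}\otimes I_2\otimes\langle\nu|,\qquad E_c=I_r\otimes\langle c|,\qquad T_j=\sum_a|a\rangle\langle a|\otimes\langle v_{a,j}| .
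$$

The matrix $A_\nu$ has only $2r$ rows. The maps $E_c$ and $T_j$ are contractions, and

$$
E_cA_\nu F=S_{j-1}F_{c\nu},\qquad T_jA_\nu F=S_jF_\nu .\tag{3}
$$

Thus the sketch $S_jF_\nu$ can be read off both at $\nu$ and at its parent. Our settings determine the small matrices $A_\nu\rho A_\nu^\dagger$.

**Lemma 1.** *There are linear maps $\Gamma_\nu$ from data vectors to Hermitian matrices such that $\Gamma_\nu(\mathcal A(H))=A_\nu HA_\nu^\dagger$ for all Hermitian $H$, and*

$$
\sum_{\nu\text{ internal}}\mathrm e^{\operatorname{level}(\nu)-1}\|\Gamma_\nu(y)\|_{\rm tr}\le4\mathrm e^{3\beta n}\|y\|_1\qquad\text{for all }y .
$$

**Proof:** Fix a node $\nu$ of level $j+1$, a pair $a\le b$, and one of the six Pauli eigenvectors $|f\rangle$. Set

$$
|w(\tau)\rangle=\bigotimes_{q\le j}|\xi_q^{ab}(\tau)\rangle_q\otimes|f\rangle\otimes|\nu\rangle,\qquad g(\tau)=\langle w(\bar\tau)|H|w(\tau)\rangle .
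$$

Then $g$ is a polynomial of degree at most $2j$, and

$$
g(\mathrm i\beta)=(1+\beta^4)^j\,\langle a,f|A_\nu HA_\nu^\dagger|b,f\rangle .
$$

At a Chebyshev zero $\tau$, the value $g(\tau)$ is an entry of $\mathcal A(H)$ times $\mathrm e^{-j}\|w(\tau)\|^2$. There $|\xi_q^{ab}(\tau)|\le2\beta$, so $\|w(\tau)\|^2\le\mathrm e^{\beta n}$.

Chebyshev interpolation gives

$$
g(\mathrm i\beta)=\sum_\tau\frac{g(\tau)}{2j+1}\Big(1+2\sum_{k=1}^{2j}\mathsf T_k(\tau)\mathsf T_k(\mathrm i\beta)\Big).
$$

We have $|\mathsf T_k(\mathrm i\beta)|\le(\beta+\sqrt{1+\beta^2})^k\le\mathrm e^{k\beta}$. The desired matrix element is therefore a linear combination of entries of $\mathcal A(H)$, with coefficients of modulus at most $2\mathrm e^{3\beta n-j}$.

Every $2\times2$ matrix satisfies $M=\sum_f\langle f|M|f\rangle\,(|f\rangle\langle f|-I/3)$, and each bracket has trace norm one. This gives the block $(a,b)$ of $A_\nu HA_\nu^\dagger$.

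Define $\Gamma_\nu(y)$ by the same formulas. Use adjoints for the blocks $a>b$ and Hermitian parts for the blocks $a=b$. Each entry of $y$ contributes to one node and at most two blocks, which proves the bound. $\square$

The estimator $\hat\rho_{\rm glue}$ is computed in three steps.

1. For each internal $\nu$, keep the $r$ largest eigenvalues of $\Gamma_\nu(y)$ and replace negative ones by zero. Factor the result as $X_\nu X_\nu^\dagger$ with $X_\nu\in\mathbb C^{2r\times r}$.
2. Work downward from the root. For each internal child $\mu=c\nu$ of level $j$, replace $X_\mu$ by $X_\mu V$, where the unitary $V$ minimizes $\|T_jX_\mu V-E_cX_\nu\|_F$. This takes one singular value decomposition.
3. For each leaf $c\nu$, let row $c\nu$ of a matrix $G$ be the first row of $E_cX_\nu$. Output $GG^\dagger/\max(1,\|G\|_F^2)$ in factored form.

We count a decomposition of a matrix of size $O(r)$ as $O(r^3)$ arithmetic operations. Given $y$, the total cost is $O\big(\sum_j2^{n-j}(jr^2+r^3)\big)=O(r^3d)$.

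### C. Error Bounds

**Theorem 2.** *Fix a state $\rho$ and $\varepsilon,\delta\in(0,1)$, and let $K=d^{\gamma/3}(2r/\varepsilon\delta)^C$. With probability at least $1-\delta$ over the settings, every state $\sigma$ satisfies*

$$
\|\sigma-\rho\|_{\rm tr}^2\le\varepsilon^2+K\Big(\|\mathcal A(\sigma-\rho)\|_1+(\mathrm e/2)^n\|\rho_c\|_{\rm tr}\Big).\tag{4}
$$

*On the same event, for every noise vector $z$, both $\hat\rho_{\rm fit}$ and $\hat\rho_{\rm glue}$ satisfy*

$$
\|\hat\rho-\rho\|_{\rm tr}^2\le\varepsilon^2+K\Big(\|z\|_1+(\mathrm e/2)^n\|\rho_c\|_{\rm tr}\Big).\tag{5}
$$

The proof has two parts. We first show that $S_j$ shrinks squared norms on a fixed $r$-dimensional subspace by little more than $\mathrm e^{-j}$. We then show that errors along the tree add rather than multiply.

For one vector, the factor $\mathrm e^{-j}$ is easy to obtain. The difficulty is to control a whole subspace, whose directions may shrink at different exponential rates. The next lemma does this by giving concentration in the operator order.

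**Lemma 3.** *Let $M$ be a $k\times k$ positive definite matrix that is a function of at most $n$ independent random variables. Suppose that its eigenvalues lie in a fixed compact subset of $(0,\infty)$. Suppose also that changing one variable always gives a matrix $M'\preceq\mathrm e^hM$. Then there is a deterministic $\bar M\succ0$ such that, for all $\Delta>0$,*

$$
\Pr\big[\mathrm e^{-\Delta}\bar M\preceq M\preceq\mathrm e^\Delta\bar M\big]\ge1-2k\,\mathrm e^{-\Delta^2/(8nh^2)} .
$$

**Proof:** The function $g\mapsto\mathbb E\|\log(gMg^\dagger)\|_F^2$ is continuous on invertible matrices and diverges as $\|g\|+\|g^{-1}\|\to\infty$. Let $g$ be a minimizer and put $N=gMg^\dagger$. For Hermitian $Y$,

$$
\frac{\mathrm d}{\mathrm du}\Big|_{u=0}\operatorname{Tr}\log^2(\mathrm e^{uY}N\mathrm e^{uY})=4\operatorname{Tr}(Y\log N).
$$

Hence $\mathbb E\log N=0$.

The logarithm is operator monotone [19], so changing one variable changes $\log N$ by at most $h$ in operator norm. For a Hermitian $k\times k$ function $H$ of $n$ independent variables with this property, Corollary 7.5 of Ref. [17] states that

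$$
\Pr[\lambda_{\max}(H-\mathbb EH)\ge\Delta]\le k\,\mathrm e^{-\Delta^2/(8nh^2)} .\tag{6}
$$

Apply this to $\pm\log N$, and take $\bar M=(g^\dagger g)^{-1}$. $\square$

**Lemma 4.** *Let $1\le j\le n$, let $\mathcal F\subseteq(\mathbb C^2)^{\otimes j}$ be a fixed subspace of dimension at most $r$, and let $\eta\in(0,1)$. Put $\Lambda=8\beta n+C\ln(4r/\eta)$. With probability at least $1-\eta$,*

$$
\|S_j\psi\|^2\ge\mathrm e^{-j-\Lambda}\|\psi\|^2\qquad\text{for all }\psi\in\mathcal F .\tag{7}
$$

**Proof:** Let $J:\mathbb C^k\to\mathcal F$ be an isometry onto $\mathcal F$, and let $\ell=\ln(4r/\eta)$. Define

$$
M=J^\dagger\bigotimes_{q\le j}U_q\begin{pmatrix}1&0\\0&\beta^5\end{pmatrix}U_q^\dagger\;J .
$$

*Step 1: a lower bound on $M$.* For a Haar-random qubit vector $u$ and a fixed unit vector $f$, the overlap $|\langle u|f\rangle|^2$ is uniform on $[0,1]$. Its logarithm has mean $-1$. By concavity, $\mathbb E\ln\langle u|\omega|u\rangle\ge-1$ for every qubit state $\omega$. Projecting the qubits one at a time then gives

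$$
\mathbb E\ln|\langle u_1\otimes\dots\otimes u_j|\psi\rangle|^2\ge-j
$$

for every unit vector $\psi$. Take $u_q=U_q|0\rangle$. It follows that $\mathbb E\ln(c^\dagger Mc)\ge-j$ for every unit $c\in\mathbb C^k$.

Lemma 3 applies to $M$ with $h=5\ln(1/\beta)$. For $\Delta=h\sqrt{8n\ell}$, its event has probability at least $1-\eta/2$. For fixed $c$, the scalar case of (6) gives $\ln(c^\dagger Mc)\ge-j-\Delta$ with probability at least $3/4$.

These two events intersect, so $c^\dagger\bar Mc\ge\mathrm e^{-j-2\Delta}$. This conclusion is deterministic and holds for every $c$. Consequently,

$$
M\succeq\mathrm e^{-j-3\Delta}I\qquad\text{with probability at least }1-\eta/2.\tag{8}
$$

*Step 2: one probe.* Condition on the $U_q$. If $\zeta$ is uniform on the unit circle, then

$$
\mathbb E|a+b\zeta|^{-2\beta}\le\mathrm e^{5\beta^2}\max(|a|,|b|)^{-2\beta}.\tag{9}
$$

To see this, reduce by symmetry to $a=1$ and $|b|\le1$, and apply Parseval's identity to $(1+b\zeta)^{-\beta}$. For $p\ge1$, the coefficient of $\zeta^p$ has modulus at most

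$$
\frac\beta p\prod_{i=1}^{p-1}\Big(1+\frac\beta i\Big)\le\beta\,\mathrm e^{1/4}p^{-3/4}.
$$

The squares of these bounds sum to less than $5\beta^2$.

Fix a unit vector $c$, and let $\psi_x$ be the coordinates of $Jc$ in the basis $\bigotimes_qU_q|x_q\rangle$. Write $|x|$ for the Hamming weight. An entry of $S_jJc$ equals $(1+\beta^4)^{-j/2}Q(\zeta)$, where $\zeta$ is uniform on the torus and

$$
Q(\zeta)=\sum_{x\in\{0,1\}^j}Q_x\zeta^x,\qquad Q_x=\beta^{2|x|}\psi_x .
$$

The polynomial $Q$ is affine in each variable. Integrate out the variables one at a time using (9), keeping at each step the coefficient prescribed by a fixed string $x$. This gives

$$
\mathbb E|Q|^{-2\beta}\le\mathrm e^{5\beta^2n}|Q_x|^{-2\beta}.
$$

Choose $x$ to maximize $|Q_x|$. Since $\sum_{x'}\beta^{|x'|}=(1+\beta)^j$, we have

$$
|Q_x|^2\ge(1+\beta)^{-j}\sum_{x'}\beta^{5|x'|}|\psi_{x'}|^2=(1+\beta)^{-j}\,c^\dagger Mc .
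$$

Markov's inequality now shows that, for each $a$, with probability at least $1-\mathrm e^{-\ell}$,

$$
|(S_jJc)_a|^2\ge\mathrm e^{-7\beta n-\ell/\beta}\,c^\dagger Mc .\tag{10}
$$

*Step 3: all probes.* Let $R$ be the square matrix formed by the first $k$ rows of $S_jJ$. For each row $a$, choose a unit vector $c_a$ that is annihilated by the other rows and depends only on them. Given the $U_q$, the rows are independent, so (10) applies to $c_a$.

By (8) and a union bound, with probability at least $1-\eta$ every row has squared distance at least $\mathrm e^{-j-3\Delta-7\beta n-\ell/\beta}$ from the span of the others. Then $R$ is invertible, and $\|R^{-1}\|_F^2$ is the sum of the reciprocals of these squared distances.

This proves (7) with $3\Delta+7\beta n+\ell/\beta+\ln r$ in place of $\Lambda$. Finally, $3\Delta\le\beta n+18h^2\ell/\beta$. $\square$

We now pass to the tree. Call a node $\nu$ of level $j\in\{1,\dots,n-1\}$ *good* if (7) holds on the range of the diagonal block $(I\otimes\langle\nu|)\rho_r(I\otimes|\nu\rangle)$. This range is fixed and has dimension at most $r$.

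Let $\mathcal G$ be the set of leaves whose ancestors at these levels are all good. By Lemma 4,

$$
\Pr[x\notin\mathcal G]\le n\eta\qquad\text{for every leaf }x.\tag{11}
$$

Put $\omega=\sum_{x\notin\mathcal G}\langle x|\rho_r|x\rangle$, so that $\mathbb E\,\omega\le n\eta$.

**Lemma 5.** *Let $FF^\dagger=\rho_r$. Suppose that each internal node carries a matrix $X_\nu$, a unitary $W_\nu$ and a number $b_\nu$ such that*

$$
\|X_\nu-A_\nu FW_\nu\|_F\le b_\nu .
$$

*Suppose also that each internal child $\mu=c\nu$ of level $j$ satisfies*

$$
\|T_jX_\mu-E_cX_\nu\|_F\le b_\mu+b_\nu .
$$

*Form $G$ as in step 3 of the algorithm. Let $W$ be the unitary at the root, and let $B=\sum_\nu\mathrm e^{\operatorname{level}(\nu)-1}b_\nu^2$. Then*

$$
\sum_{x\in\mathcal G}\|G_x-F_xW\|^2\le39n\mathrm e^\Lambda B,\qquad\|G-FW\|_F^2\le40n\mathrm e^\Lambda B+8\omega .
$$

**Proof:** Let $\mu=c\nu$ be an internal child of level $j$. By (3), $T_jX_\mu$ is within $b_\mu$ of $S_jF_\mu W_\mu$, and $E_cX_\nu$ is within $b_\nu$ of $S_jF_\mu W_\nu$. Hence

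$$
\|S_jF_\mu(W_\mu-W_\nu)\|_F\le2(b_\mu+b_\nu).
$$

If $\mu$ is good, we apply (7) to each column and obtain

$$
\|F_\mu(W_\mu-W_\nu)\|_F^2\le8\mathrm e^{j+\Lambda}(b_\mu^2+b_\nu^2).\tag{12}
$$

A leaf $x$ with ancestors $\nu_1,\dots,\nu_n$ satisfies

$$
G_x-F_xW=(G_x-F_xW_{\nu_1})+\sum_{j=1}^{n-1}F_x(W_{\nu_j}-W_{\nu_{j+1}}).
$$

The squared norms of the first terms, summed over all leaves, total at most $B$. For the remaining terms, group the leaves of $\mathcal G$ by their level-$j$ ancestor and use (12). Each parent occurs at most twice. Cauchy–Schwarz over the $n$ terms then bounds the sum over $\mathcal G$ by

$$
n\mathrm e^\Lambda(1+8\mathrm e+16)B\le39n\mathrm e^\Lambda B.
$$

For $x\notin\mathcal G$, use $\|F_x(W_{\nu_1}-W)\|\le2\|F_x\|$. These leaves contribute at most $2B+8\omega$. $\square$

The factor $\mathrm e^{j+\Lambda}$ appears only once because the objects passed between levels are unitaries.

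**Proof of Theorem 2:** Take $\eta=\varepsilon^2\delta/(128n)$. Since $\rho_c\succeq0$, we have $\mathbb E\|\mathcal A(\rho_c)\|_1\le m(\mathrm e/2)^n\|\rho_c\|_{\rm tr}$. By Markov's inequality, with probability at least $1-\delta$,

$$
64\,\omega\le\varepsilon^2,\qquad\|\mathcal A(\rho_c)\|_1\le\frac{2m}\delta(\mathrm e/2)^n\|\rho_c\|_{\rm tr}.\tag{13}
$$

Given a state $\sigma$, take $F=\sqrt{\rho_r}$ and $X_\nu=A_\nu\sqrt\sigma$. By (1), the first hypothesis of Lemma 5 holds with

$$
b_\nu^2=\|A_\nu(\sigma-\rho_r)A_\nu^\dagger\|_{\rm tr}.
$$

By (3), the left side of the second hypothesis is zero, and $G=\sqrt\sigma$. Lemma 1 gives $B\le4\mathrm e^{3\beta n}\|\mathcal A(\sigma-\rho_r)\|_1$. Using (2) and $\|\rho_c\|_{\rm tr}\le1$, we find

$$
\begin{aligned}
\|\sigma-\rho\|_{\rm tr}^2&\le8\|G-FW\|_F^2+2\|\rho_c\|_{\rm tr}\\
&\le1280\,n\,\mathrm e^{\Lambda+3\beta n}\|\mathcal A(\sigma-\rho_r)\|_1+64\,\omega+2\|\rho_c\|_{\rm tr}.
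\end{aligned}\tag{14}
$$

Here $\mathrm e^{\Lambda+3\beta n}\le d^{\gamma/6}(4r/\eta)^C$, and any fixed power of $n$ is $O(d^{\gamma/6})$. Together with (13) and the triangle inequality, this proves (4).

The state $\rho$ is feasible in the convex program, so $\|\mathcal A(\hat\rho_{\rm fit}-\rho)\|_1\le2\|z\|_1$. This gives (5) for $\hat\rho_{\rm fit}$.

For $\hat\rho_{\rm glue}$, take a factor $F$ of $\rho_r$ with $r$ columns. By Lidskii's theorem [19], step 1 finds a positive semidefinite matrix of rank at most $r$ that is closest to $\Gamma_\nu(y)$ in trace norm. By (1), the first hypothesis therefore holds with

$$
b_\nu^2=2\|\Gamma_\nu(y-\mathcal A(\rho_r))\|_{\rm tr}.
$$

Step 2 preserves this hypothesis if $W_\mu$ is replaced by $W_\mu V$. It also enforces the second hypothesis, because the candidate $V=W_\mu^\dagger W_\nu$ already has error at most $b_\mu+b_\nu$.

The final rescaling projects $G$ onto the Frobenius unit ball, so it cannot increase the distance to $FW$. Thus (14) holds with $2\|y-\mathcal A(\rho_r)\|_1$ in place of $\|\mathcal A(\sigma-\rho_r)\|_1$, and (5) follows. $\square$

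### D. Sample Complexity

Recall that $\alpha=\log_2(\mathrm e^2/2)=1.8853\ldots$. Probabilities now refer to both the settings and the outcomes.

**Theorem 6.** *Fix a state $\rho$ and $\varepsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.*

*(a) If $t\ge d^{\alpha+\gamma}(2r/\varepsilon\delta)^C$, then $\hat\rho_{\rm fit}$ and $\hat\rho_{\rm glue}$ satisfy*

$$
\|\hat\rho-\rho\|_{\rm tr}^2\le\varepsilon^2+K(\mathrm e/2)^n\|\rho_c\|_{\rm tr},
$$

*with $K$ of the form given in Theorem 2. In particular, the error is at most $\varepsilon$ when $\operatorname{rank}\rho\le r$.*

*(b) The maximum-likelihood estimate over all states, computed from all outcomes, obeys the same bound if $t\ge d^{\alpha+1+\gamma}(2r/\varepsilon\delta)^C$.*

*(c) Suppose that $\operatorname{rank}\rho\le r$, and use $L=n+\lceil\log_2(2/\delta)\rceil$ independent draws of the $m$ settings. If $t\ge d^{\alpha+\gamma}(2r/\delta)^C\varepsilon^{-4}$, then the fit to the combined data satisfies $\|\hat\rho_{\rm fit}-\rho\|_{\rm tr}\le\varepsilon$.*

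**Proof:** (a) Consider a setting of depth $j$ whose retained outcomes have total probability $p$. By Cauchy–Schwarz, their frequencies have expected $\ell_1$ error at most $\sqrt{2^{n-j}p/s}$. Since $\mathbb Ep=2^{-j}$ and $\mathrm e^2>4$,

$$
\mathbb E\|z\|_1\le\sum_{\rm settings}\sqrt{\frac{2^n(\mathrm e^2/4)^j}{s}}\le m\sqrt{\frac{d^\alpha}s}.\tag{15}
$$

Apply Theorem 2 with $\varepsilon/2$ and $\delta/2$, and apply Markov's inequality to (15). It suffices that $t\ge16m^3K^2d^\alpha/(\varepsilon^4\delta^2)$, which the hypothesis ensures.

(b) For setting $l$, let $h_l$ be the Euclidean distance between the square roots of the true and the estimated probability vectors. Such a squared distance is at most the relative entropy. Maximum likelihood minimizes the total relative entropy from the empirical distributions. For the true state, each term of that total has expectation at most $d/s$, by comparison with the $\chi^2$ divergence. The triangle inequality therefore gives

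$$
\mathbb E\sum_lh_l^2\le4md/s.
$$

On the retained outcomes, of true total probability $p_l$, the two distributions differ by at most $2\sqrt{p_l}\,h_l+h_l^2$ in $\ell_1$. By Cauchy–Schwarz, for $s\ge d^2$,

$$
\mathbb E\|\mathcal A(\hat\rho-\rho)\|_1\le\frac{4m\mathrm e^n}{\sqrt s}+\frac{4m(2\mathrm e)^n}s\le8m\sqrt{\frac{d^{\alpha+1}}s}.
$$

Now use (4) as in part (a).

(c) Take $\eta=1/(16nr)$, and let $\Pi$ project onto the support of $\rho$. Call draw $k$ *sound* if $\sum_{x\notin\mathcal G_k}\Pi_{xx}\le1/4$. By (11), a draw is unsound with probability at most $1/4$, and it misses a given leaf with probability at most $1/16$. Hence the sets $\mathcal G_k$ of the sound draws cover all leaves, except with probability $d\,2^{-L}\le\delta/2$.

Let $F=\sqrt\rho$ and $G=\sqrt{\hat\rho_{\rm fit}}$. Lemmas 1 and 5 give unitaries $W^{(k)}$ such that the rows of $G-FW^{(k)}$ in $\mathcal G_k$ have Frobenius norm at most $\theta$, where

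$$
\theta^2=312\,n\,\mathrm e^{\Lambda+3\beta n}\|z\|_1 .
$$

Every $\psi$ in the support of $\rho$ satisfies $|\psi_x|^2\le\Pi_{xx}\|\psi\|^2$. For two sound draws, at least half of $\|\psi\|^2$ therefore lies in $\mathcal G_k\cap\mathcal G_{k'}$. It follows that

$$
\|F(W^{(k)}-W^{(k')})\|_F\le2\sqrt2\,\theta.
$$

Fix one sound draw $k'$ and sum over the cover. This gives $\|G-FW^{(k')}\|_F^2\le16L\theta^2$. The quantity $\Lambda$ no longer depends on $\varepsilon$. Equations (2) and (15), with $Lm$ settings, finish the proof. $\square$

## III. Recovery from Exact Data

The scheme above spends separate settings on each of about $r^2$ pairs of probes. With exact data we can do better by using all outcomes. Put $\kappa=r^{\log_23}$ and $N=\lfloor2\kappa\ln r\rfloor+1$.

For each $j\in\{0,\dots,n-1\}$, draw $N$ independent Haar-random local bases on the first $j$ qubits. Extend each in two ways, by measuring qubit $j+1$ in $X$ or in $Y$ and the remaining qubits in $Z$. Add the computational basis.

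**Theorem 7.** *Fix a state $\rho$ of rank at most $r$. Almost surely, $\rho$ is the only state with its outcome probabilities in these $2nN+1$ bases. It is also the unique Hermitian matrix of least trace norm that is consistent with them.*

We need to know how much one random local basis reveals about matrices with a prescribed range.

**Lemma 8.** *Let $\mathcal F\subseteq(\mathbb C^2)^{\otimes j}$ have dimension at most $r$. Let $V$ be a complex linear space of matrices whose ranges lie in $\mathcal F$. For almost every local basis, the map that takes the diagonal in that basis has rank at least $(\dim V)/\kappa$ on $V$.*

**Proof:** For $g\in\mathrm{SL}_2(\mathbb C)^j$, let $D_g(M)$ be the diagonal of $g^{-1}Mg$. Let $c$ be the largest rank of $D_g$ on $V$. The group $\mathrm{SU}(2)^j$ is connected and Zariski dense in $\mathrm{SL}_2(\mathbb C)^j$, so this rank is attained for almost every local basis. We must show that $c\ge(\dim V)/\kappa$.

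*Degeneration.* Consider all pairs $(\mathcal F',V')$ with the same dimensions as $(\mathcal F,V)$, such that the matrices in $V'$ have range in $\mathcal F'$ and every $D_g$ has rank at most $c$ on $V'$. These pairs form a nonempty Zariski-closed subset of a product of Grassmannians. The subset is invariant under $(\mathcal F',V')\mapsto(g\mathcal F',gV'g^{-1})$.

By Borel's theorem, a connected solvable algebraic group acting on a nonempty projective variety has a fixed point [20, Theorem 10.4]. We may therefore assume that $\mathcal F$ is invariant under upper triangular matrices on each qubit.

The diagonal matrices force $\mathcal F$ to be spanned by computational basis vectors $|x\rangle$ with $x$ in some set $\mathcal D$. The unipotent matrices force $\mathcal D$ to be closed under changing ones to zeros. We identify strings with subsets of the qubits.

*Counting.* Every such family $\mathcal D$ satisfies

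$$
\sum_{x\in\mathcal D}2^{|x|}\le|\mathcal D|^{\log_23}\le\kappa .\tag{16}
$$

To prove this, split $\mathcal D$ according to its last bit into two families of sizes $u\ge v$, and use induction. With $p=\log_23$, it remains to check that $u^p+2v^p\le(u+v)^p$. This holds because $(x+1)^p-x^p$ is increasing and equals $2$ at $x=1$.

*Filtration.* Expand $M=\sum_SM_S\otimes I_{S^c}$, where $M_S$ is a combination of tensor products of traceless matrices on the qubits in $S$. Order the sets $S$ linearly, in a way that extends inclusion. Put

$$
V_S=\{M_S:\ M\in V,\ M_{S'}=0\text{ for all }S'<S\}.
$$

Then $\sum_S\dim V_S=\dim V$.

For $M$ as in this definition, $M_S$ is proportional to the partial trace of $M$ over $S^c$. Its nonzero rows are therefore indexed by members of $\mathcal D$.

Expand $M_S$ in tensor products of $|1\rangle\langle0|$, $Z$ and $|0\rangle\langle1|$. Different products occupy disjoint matrix entries. A product that uses the first two types exactly on the set $x$ has a nonzero entry in row $x$. It can thus occur only if $x\in\mathcal D$. There are $2^{|x|}$ such products for each $x$, so (16) gives $\dim V_S\le\kappa$.

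At least $(\dim V)/\kappa$ of the spaces $V_S$ are therefore nonzero. For each of them, choose $M^{(S)}\in V$ whose first nonzero component is at $S$. Consider the functional

$$
\phi_S(M)=\operatorname{Tr}(Z_S\,g^{-1}Mg),\qquad Z_S=\prod_{q\in S}Z_q.
$$

It factors through $D_g$ and depends only on $M_S$. Hence the matrix $\phi_{S'}(M^{(S)})$ is triangular. Its diagonal entries are nonzero polynomials in $g$, because the conjugates of $Z$ span the traceless $2\times2$ matrices. For generic $g$ they are all nonzero, which proves the claim. $\square$

**Proof of Theorem 7:** Let $\sigma$ be a state with the same probabilities. We show by induction on the level that $\sigma$ and $\rho$ have the same diagonal block at every node. The computational basis handles the leaves.

Let $\nu$ have level $j+1$, and suppose that the blocks at $0\nu$ and $1\nu$ agree. Let $V$ be the space of matrices $M$ such that $M$ has range in the support of $\rho$'s block at $0\nu$, and $M^\dagger$ has range in the support of its block at $1\nu$. This space depends only on $\rho$, and $\dim V\le r^2$.

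By positivity, the off-diagonal blocks $(0\nu,1\nu)$ of both states lie in $V$. The $X$ and $Y$ settings give the diagonal of this block in each of the $N$ random bases. By Lemma 8, each new basis almost surely multiplies the dimension of the remaining kernel in $V$ by at most $1-1/\kappa$. Since $r^2\mathrm e^{-N/\kappa}<1$, the final kernel is zero. There are finitely many nodes, so the induction succeeds almost surely.

Finally, every consistent Hermitian matrix has trace one. Its trace norm is then at least one, with equality only if it is a state. $\square$

## IV. Lower Bounds

Both bounds in this section use one observation. Say that a Hermitian matrix on $k$ qubits has *full weight* if it lies in the real span of $\{X,Y,Z\}^{\otimes k}$. A local basis has a *parity operator*, the tensor product of its $k$ single-qubit $\pm1$ observables. Each basis projector has a full-weight part proportional to this operator. A full-weight matrix orthogonal to the parity operator therefore has zero diagonal in that basis.

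The first bound is the familiar count of $3^k$ settings for $k$ qubits, applied to a subsystem.

**Theorem 9.** *Let $2\le r\le d$ and $k=\lfloor\log_2r\rfloor$. There is a state of rank at most $r$ that no set of fewer than $3^k$ local bases distinguishes from all other such states. Here $3^k>r^{\log_23}/3$.*

**Proof:** Take $\rho=2^{-k}I\otimes|0\rangle\langle0|^{\otimes(n-k)}$. Given fewer than $3^k$ bases, choose a nonzero full-weight matrix $E$ on the first $k$ qubits that is orthogonal to their parity operators on those qubits. Adding a small multiple of $E\otimes|0\rangle\langle0|^{\otimes(n-k)}$ to $\rho$ gives another state of rank at most $r$ with the same probabilities. $\square$

Next we show that exponential sensitivity is inherent in using few local bases.

**Theorem 10.** *(a) For any deterministic or random nonadaptive choice of $m$ local bases, there are two orthogonal pure states with the following property. With probability at least $1/2$, their outcome distributions in every chosen basis are within total variation distance*

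$$
(2/\mathrm e)^n\exp\sqrt{n\ln(2m)}.
$$

*(b) Fix $m$ local bases, and suppose that $h=\sqrt{m/2}\,(2/3)^{n/2}\le1/3$. There are two states with identical outcome probabilities, at trace-norm distance at least $1$, each having an eigenvalue of at least $1-h$.*

**Proof:** Apply independent Haar-random single-qubit unitaries to the pair $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$. Call the resulting density matrices $\psi_\pm$. Their difference $H$ has full weight, with $\|H\|_F^2=\|H\|_{\rm tr}=2$.

(a) In a fixed local basis, the total variation distance is at most $\prod_q\sin\theta_q$. Here $\theta_q$ is the angle between the measurement axis and the rotated $Z$ axis.

The variables $Y_q=\ln\sin\theta_q$ are independent and nonpositive. Since $\cos\theta_q$ is uniform on $[-1,1]$, we have $\mathbb EY_q=\ln(2/\mathrm e)$ and $\mathbb EY_q^2\le1/2$. For $u\ge0$, it follows that

$$
\mathbb E\,\mathrm e^{uY_q}\le\exp(u\,\mathbb EY_q+u^2/4).
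$$

Thus $\sum_qY_q$ exceeds its mean by $x$ with probability at most $\mathrm e^{-x^2/n}$. Take $x=\sqrt{n\ln(2m)}$ and a union bound over the bases. By averaging, some fixed choice of the unitaries has the stated property.

(b) Let $E$ be the orthogonal projection of $H$ onto the span of the $m$ parity operators. Local unitaries act irreducibly on the $3^n$-dimensional space of full-weight matrices, so $\mathbb E\|E\|_F^2\le2m/3^n$. Fix a choice that meets this bound. Then $\|E\|_{\rm tr}\le\sqrt d\,\|E\|_F\le2h$.

The positive and negative parts $E_\pm$ of $E$ have a common trace $h'\le h$. Put

$$
\rho_\pm=\frac{\psi_\pm+E_\mp}{1+h'}.
$$

Each has an eigenvalue of at least $1/(1+h')\ge1-h$. Their difference is $(H-E)/(1+h')$, which has zero diagonal in every chosen basis. Its trace norm is at least $(2-2h)/(1+h)\ge1$. $\square$

Reference [3] bounds the noiseless error by $C_1\|\rho_c\|_{\rm tr}$ for all states simultaneously, with an absolute constant $C_1$. By part (b), a bound of that form requires $\Omega((3/2)^n)$ local bases, whatever the estimator. Part (b) does not show that the tail term of Theorem 2 is optimal, because there the tail is fixed before the settings are drawn.

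## V. Process Tomography

A channel $\mathcal E$ on $n$ qubits with Kraus rank $r$ has a Choi state $\rho_{\mathcal E}$ of rank $r$ on $2n$ qubits. As observed in Ref. [3], measurements on this state can be simulated without an ancilla. For local bases $\{|a_x\rangle\}$ and $\{|b_{x'}\rangle\}$,

$$
\langle a_x,b_{x'}|\rho_{\mathcal E}|a_x,b_{x'}\rangle=\frac1d\,\langle a_x|\,\mathcal E\big(|\bar b_{x'}\rangle\langle\bar b_{x'}|\big)\,|a_x\rangle ,
$$

where the bar denotes complex conjugation. One therefore draws $x'$ uniformly, prepares the product state $|\bar b_{x'}\rangle$, measures the output in the basis $\{|a_x\rangle\}$, and records both labels. Theorem 6(a) on $2n$ qubits gives the following.

**Corollary 11.** *Fix $\gamma\in(0,1]$, $\varepsilon,\delta\in(0,1)$, and a channel of Kraus rank at most $r$. With probability at least $1-\delta$, its Choi state is recovered to trace-norm error $\varepsilon$ from at most $12n^2r^2$ random pairs of local input and output bases. It suffices to use the channel $d^{2\alpha+2\gamma}(2r/\varepsilon\delta)^C$ times, where $C$ depends only on $\gamma$.*

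As in Ref. [3], an input setting is a basis whose members are sampled uniformly. The scheme there uses $O(rd^2\log d)$ settings.

## VI. Conclusion

Single-qubit measurements permit stable tomography of any given low-rank state with a number of settings polynomial in the rank and the number of qubits. At constant rank and accuracy, they do so with fewer copies than any scheme based on two-outcome Pauli measurements. For exact data, the optimal number of settings is $r^{\log_23}$ up to a factor $O(\log^2d)$.

Several questions remain. Unrestricted single-copy measurements need only $\Theta(r^2d/\varepsilon^2)$ copies [21]. We do not know whether polynomially many local bases can approach this, or whether the number of copies must then rise. It would also be interesting to find one polynomial-size set of local bases that works for all rank-$r$ states at once, and to reach the exponent $\log_23$ with a comparable noise bound. Finally, our constants are far from optimized, and we have not tested the estimators numerically.

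## References

[1] D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker and J. Eisert, Phys. Rev. Lett. **105**, 150401 (2010).

[2] Y.-K. Liu, *Universal low-rank matrix recovery from Pauli measurements*, arXiv:1103.2816.

[3] S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert, New J. Phys. **14**, 095022 (2012), arXiv:1205.2300.

[4] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, J. Phys. A **53**, 204001 (2020).

[5] S. Grewal, M. Gupta, W. He, A. Sen and M. Singhal, *Nearly time-optimal pure state tomography with Pauli measurements*, arXiv:2601.04444.

[6] C. H. Baldwin, I. H. Deutsch and A. Kalev, Phys. Rev. A **93**, 052105 (2016).

[7] F. G. S. L. Brandão, R. Kueng and D. Stilck França, *Fast and robust quantum state tomography from few basis measurements*, arXiv:2009.08216.

[8] G. Cho and D. Kim, *Shadow bootstrapping: Nearly minimal-setting pure-state tomography with shallow Clifford measurements*, arXiv:2611.06073.

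[9] A. Kalev, R. L. Kosut and I. H. Deutsch, npj Quantum Inf. **1**, 15018 (2015).

[10] C. A. Riofrío *et al.*, Nat. Commun. **8**, 15305 (2017).

[11] L. Pereira, L. Zambrano and A. Delgado, npj Quantum Inf. **8**, 57 (2022).

[12] F. Verdeil and Y. Deville, Phys. Rev. A **107**, 012408 (2023).

[13] I. Oseledets and E. Tyrtyshnikov, Linear Algebra Appl. **432**, 70 (2010).

[14] O. Gühne, C.-Y. Lu, W.-B. Gao and J.-W. Pan, Phys. Rev. A **76**, 030305(R) (2007).

[15] G. Tóth *et al.*, Phys. Rev. Lett. **105**, 250403 (2010).

[16] H. Karcher, Comm. Pure Appl. Math. **30**, 509 (1977).

[17] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12**, 389 (2012).

[18] R. T. Powers and E. Størmer, Commun. Math. Phys. **16**, 1 (1970).

[19] R. Bhatia, *Matrix Analysis* (Springer, 1997).

[20] A. Borel, *Linear Algebraic Groups*, 2nd ed. (Springer, 1991).

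[21] A. Nayak and X. Zhou, *Optimal low-rank quantum state tomography with bounded-sample joint measurements*, arXiv:2609.10514.
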